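\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cT{{\mathcal T}}
\def\bR{{\mathbb R}}
\def\bP{{\mathbb P}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\ff{\varphi}
\def\dist{\operatorname{dist}}
\def\Pr{\operatorname{Pr}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{On weak remote projections onto finitely many subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which weakness sequences guarantee convergence of weak remote projections onto a finite collection of subspaces of a Hilbert space. First, for nonincreasing sequences and for sequences with values in $\{0,t\}$, three subspaces are as bad as an arbitrary dictionary. One fixed triple shows this, even for starting points in its generalized octahedron. Second, for independent, positive, stochastically nonincreasing random weakness parameters we find the almost sure criterion for three subspaces. It differs from the criterion for arbitrary dictionaries. Third, for general sequences every additional subspace changes the criterion, and some sequences guarantee convergence for all finite collections but not for all dictionaries.
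\end{abstract}

\section{Introduction}
\label{In}

Let us first describe the problem informally. The weakness sequences for which the Weak Greedy Algorithm converges for all dictionaries are known. The same criterion governs weak remote projections onto arbitrary collections of subspaces, but its necessity is proved with infinite collections. In the method of consecutive projections the collection is usually finite. Spivak and Temlyakov \cite{ST} carried sufficient conditions for convergence from greedy algorithms over to remote projections. They also asked for criteria of convergence on the generalized octahedron of an individual dictionary (Problem 1 in \cite{ST}). We study what is really needed when the collection is finite. For the two classes of weakness sequences singled out in \cite{ST} finiteness does not help at all. For general sequences the answer depends on the exact number of subspaces.

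Let $H$ be a real Hilbert space. A {\it collection} is a family $\cL$ of closed subspaces of $H$ with intersection $\{0\}$. We write $\Pr_L$ for the orthogonal projection onto $L$ and put
$$
r(x):=\sup_{L\in\cL}\dist(x,L).
$$
The dictionary $\cD(\cL)$ consists of the unit vectors of the spaces $L^\perp$, $L\in\cL$. Its closed convex hull is the generalized octahedron $A_1(\cD(\cL))$.

{\bf Weakness sequences.} These are sequences $\tau=\{t_k\}_{k=1}^\infty\subset[0,1]$. For an infinite set $\cN=\{n_1<n_2<\dots\}$ of positive integers and $t\in(0,1]$, the sequence $\tau(\cN,t)$ equals $t$ on $\cN$ and $0$ elsewhere.

{\bf Weak Remote Projections Algorithm (WRPA($\cL,\tau$)).} A realization starts from $x_0\in H$ and sets $x_k:=\Pr_{L}x_{k-1}$, where $L=L(k)\in\cL$ is any subspace with
\be\label{weak}
\dist(x_{k-1},L)\ge t_k\, r(x_{k-1}).
\ee

This is a realization of the Weak Greedy Algorithm for $\cD(\cL)$. Conversely, the Weak Greedy Algorithm for a dictionary $\cD$ is the WRPA for the hyperplanes $g^\perp$, $g\in\cD$ (see \cite{BK1}, \cite{BK2}, \cite{ST}).

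{\bf Convergence classes.} For $K\ge2$ let $\cT_K$ be the set of $\tau$ such that $\|x_k\|\to0$ for every collection of at most $K$ subspaces, every $x_0$ and every realization. The set $\cT_\infty$ is defined in the same way with arbitrary collections. It is described by the following known result. Livshits and Temlyakov \cite{LT} proved sufficiency, and Novikov \cite{N} deduced necessity from Temlyakov's criterion \cite{T2}.

\begin{Theorem}[\cite{LT}, \cite{T2}, \cite{N}]\label{T0}
We have $\tau\in\cT_\infty$ if and only if
\be\label{crit}
\sum_{s=0}^\infty\sigma_s=\infty,\qquad \sigma_s:=\Big(2^{-s}\sum_{k=2^s}^{2^{s+1}-1}t_k^2\Big)^{1/2}.
\ee
\end{Theorem}

For nonincreasing $\tau$ condition (\ref{crit}) reads $\sum t_k/k=\infty$. For $\tau(\cN,t)$ it reads $\sum(kn_k)^{-1/2}=\infty$ (see \cite{N}). Here is our first result.

\begin{Theorem}\label{T1}
There is a collection $\cL^*$ of three subspaces of a separable Hilbert space with the following property. If $\tau$ is nonincreasing, or if $\tau=\tau(\cN,t)$, then the following are equivalent:

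{\rm(i)} $\tau$ satisfies (\ref{crit});

{\rm(ii)} $\tau\in\cT_3$;

{\rm(iii)} every realization of the WRPA($\cL^*,\tau$) with $x_0\in A_1(\cD(\cL^*))$ converges in norm.
\end{Theorem}

When the weakness parameters fluctuate, three subspaces obey a different law.

\begin{Theorem}\label{T2}
Let $t_k$ be independent random variables with values in $(0,1]$ such that $\bP(t_{k+1}>u)\le\bP(t_k>u)$ for all $k$ and $u$. Put
$$
\kappa_k:=\min\{u\ge0:\ \bP(t_k>u)\le u^2\}.
$$
If $\sum\kappa_k/k=\infty$, then $\tau\in\cT_3$ almost surely. If $\sum\kappa_k/k<\infty$, then almost surely some realization of the WRPA($\cL^*,\tau$) with $x_0\in A_1(\cD(\cL^*))$ does not converge in norm.
\end{Theorem}

The last result shows that without assumptions on $\tau$ no finite number of subspaces is extremal.

\begin{Theorem}\label{T3}
For every $K\ge2$ we have $\cT_{K+1}\subsetneq\cT_K$. Moreover,
$$
\cT_\infty\subsetneq\bigcap_{K\ge2}\cT_K.
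$$
\end{Theorem}

{\bf Novelty.} Paszkiewicz \cite{P} found a divergent product of projections onto five subspaces, and Kopeck\'a and M\"uller \cite{KM} found one for three subspaces (see also \cite{KP}). We borrow two ideas from these papers and from Hundal \cite{H}: a vector is led through an orthonormal sequence by quarter turns, and the lengths of alternating runs select different parts of the space. Those constructions are not designed to satisfy (\ref{weak}). We need each turn to have the optimal relation between its duration, its loss of norm and the size of $r$, and we need a lower bound for every single step. This is achieved in Section \ref{C}. The necessity results in \cite{LT}, \cite{T2}, \cite{BK2}, \cite{ST} use infinite dictionaries chosen for the given $\tau$, while $\cL^*$ is fixed. We know of no earlier result of the type of Theorems \ref{T2} and \ref{T3}. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{Th}, and Theorem \ref{T3} in Section \ref{K}.

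\section{Some lemmas on consecutive projections}
\label{L}

A {\it trajectory} is a finite or infinite sequence $x_0,x_1,\dots$ in which each term is the projection of the previous one onto a closed subspace. Its {\it steps} are $y_k:=\|x_k-x_{k-1}\|$. The {\it energy} of a set $I$ of indices is $\sum_{k\in I}y_k^2$. Note that $y_k^2=\|x_{k-1}\|^2-\|x_k\|^2$. A {\it window} is a finite interval of indices.

\begin{Lemma}\label{L1}
If $x'=\Pr_Lx$ and $z'-z\in L^\perp$, then
\be\label{sh}
\|x'-z'\|^2=\|x-z\|^2-\dist(x-z,L)^2+\dist(z',L)^2.
\ee
In particular, if $\dist(z,L)\le d$ and $\dist(x,L)\ge3d$, then
\be\label{dec}
\|x'-z\|^2\le\|x-z\|^2-3d^2.
\ee
\end{Lemma}
\begin{proof}
We have $x'-z'=\Pr_L(x-z)-\Pr_{L^\perp}z'$, which gives (\ref{sh}). For (\ref{dec}) take $z'=z$ and use $\dist(x-z,L)\ge2d$.
\end{proof}

\begin{Corollary}\label{C1}
Let $x_0,\dots,x_n$ be a trajectory, and let $x_0$ be within distance $d$ of each subspace used in it. Then
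$$
\|x_n-x_0\|^2\le nd^2,\qquad \sum_{k=1}^ny_k^2\le4nd^2.
$$
\end{Corollary}
\begin{proof}
Let $d_k$ be the distance from $x_{k-1}-x_0$ to the $k$th subspace. Summing (\ref{sh}) with $z=z'=x_0$ we get $\|x_n-x_0\|^2+\sum d_k^2\le nd^2$. Also $y_k\le d_k+d$.
\end{proof}

We also record a consequence of the Cauchy--Schwarz inequality. Suppose that a subspace $L$ is used in a trajectory $x_0,\dots,x_\ell$ of energy $E$. Then
\be\label{used}
\dist(x_k,L)^2\le\ell E,\qquad 0\le k\le\ell.
\ee

The next lemma is a form of the convergence argument of \cite{J}, \cite{T1}, \cite{LT}.

\begin{Lemma}\label{L2}
Let $\{x_k\}$ be a trajectory that uses subspaces from a collection $\cL$. Let $I_s\subset[1,C2^s]$, $s\in S\subset\mathbb N$, be disjoint nonempty sets of indices such that
$$
\sum_{k\in I_s}y_k^2\ge\beta_s^2\,2^s\min_{k\in I_s}r(x_{k-1})^2,\qquad\beta_s\ge0.
$$
If $\sum_{s\in S}\beta_s=\infty$, then $\|x_k\|\to0$.
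\end{Lemma}
\begin{proof}
Let $E_s$ be the energy of $I_s$, let $v_s$ be a point $x_{k-1}$ that gives the minimum, and put $Y_s:=1+\sum_{k\le C2^s}y_k$. Since $\{y_k\}\in\ell_2$, Hardy's inequality gives $\{2^{-s/2}Y_s\}\in\ell_2$. Hence
$$
\sum_s\beta_s\,r(v_s)Y_s\le\sum_sE_s^{1/2}2^{-s/2}Y_s<\infty,
$$
and $r(v_s)Y_s\to0$ along a subsequence. We have $|\<v_s,g\>|\le r(v_s)$ for $g\in\cD(\cL)$, and these $g$ span a dense subspace. So $v_s\to0$ weakly along the subsequence, and along it
$$
\|v_s\|^2\le|\<v_s,x_0\>|+r(v_s)Y_s\to0.
$$
It remains to recall that $\|x_k\|$ does not increase.
\end{proof}

\section{Construction of the three subspaces}
\label{C}

By (\ref{sh}), a trajectory follows any path that moves orthogonally to the subspaces in use and stays close to them. So we construct only such paths. In this section $C$ and the constants in $O(\cdot)$ are absolute, and $s_*$ is a large absolute constant. A {\it vertex} is a pair of integers $(s,l)$ with $s\ge s_*$ and $0\le l\le2\log_2s$. An {\it edge of level $s$} is a pair of vertices $(s,l)$, $(s+1,l')$ with $|l-l'|\le1$.

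\begin{Proposition}\label{P1}
There are a constant $B\ge1$, a collection $\cL^*=\{L_1,L_2,L_3\}$ in a separable Hilbert space, and orthonormal vectors $e_{s,l}\in L_1^\perp+L_2^\perp$ indexed by the vertices, with the following property. Take an edge $(s,l)$, $(s+1,l')$ and put
$$
\e:=2^{-l},\qquad\rho:=(\e2^s)^{-1/2}.
$$
Then there are $N\le2^s$, letters $i_1,\dots,i_N\in\{1,2,3\}$ and points $z_0=e_{s,l}$, $z_1,\dots,z_N=e_{s+1,l'}$ such that

{\rm(a)} $z_k-z_{k-1}\in L_{i_k}^\perp$ and $\sum_{k=1}^N\dist(z_k,L_{i_k})^2\le B\e$;

{\rm(b)} $r(z_k)\le B\rho$ for all $k$;

{\rm(c)} if $x\in L_i$ and $\|x-z_k\|\le1/2$ for some $k$, then $\dist(x,L_j)\ge\e\rho/B$ for $j\ne i$.

\noindent In addition,

{\rm(d)} there is a point $z^*$ with $\|z^*-e_{s,l}\|\le\e$, $r(z^*)\le B\rho$, and $\dist(z^*,L_i)\le B\e\rho$ for $i=1,2$.
\end{Proposition}

We first make a quarter turn by moves along many different vectors. Then we show how three letters can select any one of these vectors.

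\subsection{A quarter turn}

Let $m\ge1$, $\delta:=4^{-m}$, and let $e,e',u_1,\dots,u_m$ be orthonormal. Put $h:=e+e'$. Let $\cG$ consist of the vectors
$$
g_0:=e'-\delta^{-2}\sum_{j=1}^m4^{-j}u_j,\qquad g_{j,d}:=2^{-j}(\delta^{-2}u_j-dh),
$$
where $1\le j\le m$ and $d\in\{0,1,2,3\}$. The {\it planar part} of a vector is its projection onto the span of $e$ and $e'$.

\begin{Lemma}\label{L3}
For every $R_0\ge\delta^{-7}$ there are an integer $R\in[R_0/2,R_0]$ and points $\zeta_0=e,\zeta_1,\dots,\zeta_R=e'$, with planar parts of norm $1+O(\delta)$, such that $\zeta_n=\zeta_{n-1}+w_ng^n$, $g^n\in\cG$, $|w_n|\le C/R$, and
\be\label{turn}
\max_n\sum_{g\in\cG}\<\zeta_n,g\>^2\le C,\qquad\sum_{n=1}^R\<\zeta_{n-1},g^n\>^2\le C\delta^2R.
\ee
\end{Lemma}
\begin{proof}
Put $g(\theta):=e'-\theta h$, $0\le\theta\le1$. Start from $\xi_0:=e$ and define $\xi_{\nu+1}:=\xi_\nu+\lambda_\nu g(\nu\delta)$, $0\le\nu<1/\delta$, by the condition $\xi_{\nu+1}\perp g((\nu+1)\delta)$. The angle between $g(\nu\delta)$ and $g((\nu+1)\delta)$ is at most $2\delta$. Hence $\lambda_\nu=O(\delta)$ and $\|\xi_\nu\|=1+O(\delta)$, and the last point is a positive multiple of $e'=g(0)$. Change $\lambda_0$ by $O(\delta)$ so that the last point becomes $e'$. After this change
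$$
\lambda_\nu=O(\delta),\qquad\|\xi_\nu\|=1+O(\delta),\qquad\<\xi_\nu,g(\nu\delta)\>=O(\delta).
$$

Fix $\nu$, write $\theta:=\nu\delta=\sum_{j=1}^md_j4^{-j}$ in base $4$, and put $g_j:=g_{j,d_j}$ for $j\ge1$. Then $g(\theta)=\sum_{j=0}^m2^{-j}g_j$. Define
$$
\eta:=\sum_{j=1}^m\beta_j2^{-j}g_j,\qquad\beta_j:=4^j\delta^4d_j\<\xi_\nu,h\>=O(\delta^3).
$$
Then $\delta^{-2}\<\eta,u_j\>=d_j\<\xi_\nu,h\>$, and the planar part of $\eta$ is $O(\delta)$.

A {\it round} adds a vector $\sum_{j=0}^m\alpha_j2^{-j}g_j$ by making, for each $j$, exactly $2^{m-j}$ moves along $g_j$ with coefficient $2^{-m}\alpha_j$. We pass from $\xi_\nu$ to $\xi_{\nu+1}$ in three phases. We add $\eta$ in $\Lambda$ equal rounds, then $\lambda_\nu g(\theta)$ in $\delta^{-2}\Lambda$ equal rounds, and then $-\eta$ in $\Lambda$ equal rounds. The total number of moves over all $\nu$ is
$$
R=\delta^{-1}(\delta^{-2}+2)(2^{m+1}-1)\Lambda\le\delta^{-5}\Lambda.
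$$
Take the largest integer $\Lambda$ with $R\le R_0$. Then $\Lambda\ge\delta^{-2}$ and $R\ge R_0/2$. In all rounds $\alpha_j=O(\delta^3/\Lambda)$, so $|w_n|\le C/R$.

Since $\|g_j\|\le C\delta^{-2}$, the displacement inside one round is $O(\delta/\Lambda)=O(\delta^3)$. Therefore each point $\zeta$ between $\xi_\nu$ and $\xi_{\nu+1}$ has planar part $\xi_\nu+O(\delta)$ and satisfies $\delta^{-2}\<\zeta,u_j\>=\vartheta d_j\<\xi_\nu,h\>+O(\delta)$. Here $\vartheta\in[0,1]$, and $\vartheta=1$ in the second phase. Thus
$$
\<\zeta,g_0\>=\<\xi_\nu,e'-\vartheta\theta h\>+O(\delta),\qquad
2^j\<\zeta,g_{j,d}\>=(\vartheta d_j-d)\<\xi_\nu,h\>+O(\delta).
$$
This gives the first bound in (\ref{turn}). It also gives $\<\zeta,g_j\>=O(\delta)$, $0\le j\le m$, in the second phase. The other phases contain at most $2\delta^2R$ moves in total, and the second bound follows.
\end{proof}

\subsection{A switch controlled by three letters}

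Give the indices $1,\dots,8$ the {\it colors}
$$
(c_1,\dots,c_8):=(1,2,3,1,3,1,2,3).
$$
An {\it address} is a pair $A=(a,a')$ of positive integers. It determines the weights
$$
(\gamma_1,\dots,\gamma_7):=(1,a,1,aa',1,a',1).
$$
For $v\in\bR$ and $\chi\in\bR^8$ put
$$
U_0:=v,\qquad U_j:=\frac{\chi_{j+1}-\chi_j}{\gamma_j}\quad(1\le j\le7),\qquad U_8:=0,
$$
and define the linear forms $\Delta_j^A(v,\chi):=U_{j-1}-U_j$, $1\le j\le 8$. One may think of a switched-capacitor circuit with capacities $\gamma_j$, potentials $U_j$ and transferred charges $\chi_j$, in which the letter $i$ closes the contacts of color $i$.

Let $P:=aa'$. The {\it cycle} of $A$ is the word
$$
\big((12)^a(31)^a\big)^{a'}\,\big((31)^{a'}(23)^{a'}\big)^a
$$
of length $8P$. Its factors $(12)^a$, $(31)^a$, $(31)^{a'}$, $(23)^{a'}$ are called {\it runs}. The word $W_A=i_1\dots i_p$ consists of $P^2$ cycles, so $p=8P^3$. A {\it schedule} along $W_A$ is a sequence $\chi(0)=0,\chi(1),\dots,\chi(p)$ in $\bR^8$ such that $\chi_j(k)=\chi_j(k-1)$ whenever $c_j\ne i_k$.

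\begin{Lemma}\label{L4}
{\rm(i)} There is a schedule along $W_A$ such that $\chi(p)=(p,\dots,p)$ and, for all $j$ and $k$, $|\chi_j(k)|\le p$ and $|\Delta^A_j(0,\chi(k))|\le C$.

{\rm(ii)} Let $a,a'\ge D\ge4$. Let $A'=(b,b')$ be an address with $bb'\le2P$ such that $b\le a/D$ or $b'\le a'/D$. Then there is a schedule along $W_A$ such that $\chi(p)=0$ and, for all $j$ and $k$, $|\chi_j(k)|\le CP$ and $|\Delta_j^{A'}(1,\chi(k))|\le C$. Moreover, for all but at most $Cp/D$ values of $k$,
\be\label{off}
\Delta_j^{A'}(1,\chi(k))=0\quad\text{whenever}\quad c_j=i_k.
\ee
\end{Lemma}
\begin{proof}
(i) Assign the letters in the four kinds of runs to the coordinates $(1,2)$, $(3,4)$, $(5,6)$, $(7,8)$, respectively. At each letter increase its coordinate by $8$. Every coordinate grows by $8P$ in a cycle, and $|\chi_{j+1}-\chi_j|\le8\gamma_j$ at all times.

(ii) Now the weights are those of $A'$, and $v=1$. We say that $\chi$ is in {\it state $J$} if $U_j=1$ for $j<J$ and $U_j=0$ for $j\ge J$. In this state only $\Delta_J^{A'}$ is nonzero, so (\ref{off}) holds if $i_k\ne c_J$.

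Let $b\le a/D$. Every run begins and ends at $\chi=0$, which is in state $1$. In a run with letters $2,3$ we do not move. In a run with letters $3,1$ we put $\chi_1=-1$ (state $2$) at the first letter $1$ and undo this at the last one. In a run with letters $1,2$ we decrease $\chi_1$ and $\chi_2$ alternately by $1$ until $\chi=(-b-1,-b,0,\dots,0)$ (state $3$). We do this within the first $2b+2$ letters and reverse it within the last $2b+2$ letters. All $U_j$ stay in $[0,1]$, and (\ref{off}) fails on a fraction $O(1/D)$ of each run.

Let $b'\le a'/D$. The vector $\chi^*$ with $\chi_j^*:=-\sum_{i=j}^7\gamma_i$ is in state $8$ and has coordinates $O(P)$. In each of the first $P$ cycles add $\chi_j^*/P$ once to every coordinate $\chi_j$. In each of the last $P$ cycles subtract it. During these cycles $\chi$ is within $O(1)$ of the segment $[0,\chi^*]$, so $U_j=O(1)$. They form a fraction $2/P\le2/D$ of the word. In the remaining cycles every run begins and ends at $\chi^*$. In a run with letters $1,2$ we do not move. In a run with letters $3,1$ we decrease $\chi_8$ by $1$ (state $7$). In a run with letters $2,3$ we decrease $\chi_8$ by $b'+1$ and $\chi_7$ by $b'$ in alternating unit moves (state $6$). As before, these changes are made at the start of the run and reversed at its end.
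\end{proof}

\subsection{Proof of Proposition \ref{P1}}

{\bf The subspaces.} Take orthonormal vectors $e_{s,l}$. For each edge $(s,l)$, $(s+1,l')$ form the set $\cG$ with $e=e_{s,l}$, $e'=e_{s+1,l'}$, $m=\lceil\log_2s\rceil$ and new orthonormal vectors $u_j$. Its parameter $\delta=\delta_s$ lies in $[s^{-2}/4,s^{-2}]$. We call its elements $g$ {\it channels of level $s$} and put $\rho_g:=2^{(l-s)/2}$. There are $O(\log^2s)$ channels of level $s$, each of norm $O(s^4)$. Let $H_0$ be the closed span of all the vectors $e_{s,l}$ and $u_j$.

Let $M_s:=\lfloor s/20\rfloor$. Give each channel $g$ of level $s$ an address $A(g)=(2^\mu,2^{M_s-\mu})$ with an integer $\mu\in[M_s/3,2M_s/3]$. Choose these integers one at a time, level by level, so that each differs by at least $\sqrt s$ from those already chosen at levels $s-1$ and $s$. This is possible because $\sqrt s\log^2s=o(s)$. Let $g$ have level $s$, and let $g'\ne g$ have level $s-1$, $s$ or $s+1$. Then one coordinate of $A(g')$ is at most $2^{1-\sqrt s}$ times the same coordinate of $A(g)$. Since $s_*$ is large, Lemma \ref{L4}(ii) applies to $A(g)$ and $A(g')$ with $D=\delta_s^{-2}$.

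For each channel $g$ take new orthogonal vectors $f_1,\dots,f_7$ with $\|f_j\|^2=1/\gamma_j$, where $\gamma_j$ are the weights of $A(g)$. Put $f_0:=\rho_gg$, $f_8:=0$ and
$$
\ff_{g,j}:=f_{j-1}-f_j,\qquad1\le j\le8.
$$
The vector $\ff_{g,j}$ gets the color $c_j$. Note that $\sum_j\ff_{g,j}=\rho_gg$. For each vertex take one more new unit vector $o_{s,l}$, and give the color $i$ to
$$
\psi_{s,l,i}:=o_{s,l}-i\,2^{-(s+l)/2}e_{s,l},\qquad i=1,2,3.
$$
Here ``new'' always means orthogonal to everything introduced before. Let $H$ be the closed span of all these vectors. Define $L_i$ as the orthogonal complement of the set of vectors of color $i$.

The span of the colored vectors contains all $e_{s,l}$, $o_{s,l}$, $f_j$ and all channels, hence also all $u_j$. So $L_1\cap L_2\cap L_3=\{0\}$. The vector $e_{s,l}$ is a multiple of $\psi_{s,l,1}-\psi_{s,l,2}$, so it lies in $L_1^\perp+L_2^\perp$. Each colored vector $\ff$ contains a unit summand $\hat\ff$ of the form $\pm f_j$ with odd $j$, or $o_{s,l}$. This summand is orthogonal to all other vectors of the same color. Subtracting $\sum\<z,\ff\>\hat\ff$ from $z$, we obtain
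\be\label{dist}
\dist(z,L_i)^2\le\sum_{\ff\text{ of color }i}\<z,\ff\>^2.
\ee

{\bf The path.} Fix an edge as in the proposition. Note that $\delta_s\le s^{-2}\le\e$ and $\e^2\rho^2=\e2^{-s}$. Let $P:=2^{M_s}$ and $p:=8P^3$. Apply Lemma \ref{L3} with $R_0=2^s/p$. We replace each of its $R$ moves by $p$ moves, so $N:=Rp\in[2^{s-1},2^s]$.

Consider a move from $\zeta$ to $\zeta+wg$. For every channel $g'$ put $v_{g'}:=\<\zeta,\rho_{g'}g'\>$. This number vanishes unless the edge of $g'$ shares a vertex with our edge. There are at most eleven such edges, and $\rho_{g'}\le C\rho$ on them. The point $\zeta$ is orthogonal to the vectors $u_j$ of the other edges. Together with (\ref{turn}) this gives
\be\label{v}
\sum_{g'}v_{g'}^2\le C\rho^2.
\ee
We use the word $W_{A(g)}$. Let $\chi^g$ be the schedule from Lemma \ref{L4}(i). For $g'\ne g$ with $v_{g'}\ne0$ let $\chi^{g'}$ be the schedule from Lemma \ref{L4}(ii), and let $\chi^{g'}:=0$ for the other channels. For $0\le k\le p$ define
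\be\label{z}
z(k):=\zeta+\frac w{\rho p}\sum_j\chi^g_j(k)\ff_{g,j}+\sum_{g'\ne g}v_{g'}\sum_j\chi_j^{g'}(k)\ff_{g',j}.
\ee
Then $z(0)=\zeta$, $z(p)=\zeta+wg$ and $z(k)-z(k-1)\in L_{i_k}^\perp$. Also
\be\label{w}
\frac{|w|}{\rho p}\le\frac C{\rho N}\le C\e\rho.
\ee

{\bf Estimates.} The projection of $z(k)$ onto $H_0$ is $\zeta+\omega$, where $\omega$ comes from the terms with $j=1$ in (\ref{z}). We have
$$
\|\omega\|\le Cs^4(|w|+P\rho^2\log s)\le2^{-s/2}.
$$
The vector $\omega$ is orthogonal to all channels outside the levels $s-2,\dots,s+2$, and to all $e_{s',l''}$ with $s'<s-1$. Hence
\be\label{om}
\sum_{g'}\<\omega,\rho_{g'}g'\>^2\le s^C2^{-2s}\le\e^2\rho^2,\qquad\sum_\psi\<z(k),\psi\>^2\le C\e^2\rho^2,
\ee
where $\psi$ runs over all the vectors $\psi_{s',l'',i}$. By the definition of $\Delta_j$,
\begin{align*}
\<z(k),\ff_{g,j}\>&=\frac w{\rho p}\Delta_j^{A(g)}(0,\chi^g(k))+\mathbf 1_{j=1}\big(v_g+\<\omega,\rho g\>\big),\\
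\<z(k),\ff_{g',j}\>&=v_{g'}\Delta_j^{A(g')}(1,\chi^{g'}(k))+\mathbf 1_{j=1}\<\omega,\rho_{g'}g'\>,\qquad g'\ne g.
\end{align*}
Now (\ref{dist}), (\ref{v}), (\ref{w}), (\ref{om}) and Lemma \ref{L4} give (b). Using (\ref{off}) as well, we get
$$
\sum_{k=1}^p\dist(z(k),L_{i_k})^2\le Cp\rho^2\big(\e^2+\delta_s^2+\<\zeta,g\>^2\big).
$$
By (\ref{turn}), the sum of these bounds over all $R$ moves is at most $CN\e^2\rho^2\le C\e$. This proves (a).

The planar part of $z(k)$ has norm at least $3/4$. So, for $x$ as in (c), one of the two vectors $e_{s,l}$, $e_{s+1,l'}$ has inner product with $x$ of modulus at least $1/6$. Let $\psi_i,\psi_j$ be the vectors of colors $i,j$ attached to its vertex. Then $|\<x,\psi_j\>|=|\<x,\psi_j-\psi_i\>|\ge\e\rho/12$, while $\|\psi_j\|\le4$. This proves (c).

For (d) take $\zeta=e_{s,l}$ and $z^*:=\zeta+\sum_{g'}v_{g'}\sum_j\chi_j^{g'}\ff_{g',j}$, where $\chi^{g'}:=(-b-1,-b,0,\dots,0)$ if $A(g')=(b,b')$. Then $\|z^*-\zeta\|\le CP\rho\log s\le\e$, and (\ref{v}), (\ref{om}) hold as before. Every $\chi^{g'}$ is in state $3$, and $c_3=3$. So (\ref{dist}) gives the required distances. \qed

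\section{Convergence of the WRPA for three subspaces}
\label{Th}

We call a sequence $\e_s=2^{-l_s}$, $s\ge s_0$, {\it regular} if it is summable and $(s,l_s)$, $(s+1,l_{s+1})$ is an edge for each $s$. Every summable sequence $\alpha_s\ge0$ has a regular majorant for large $s$: round $\sup_{j\ge1}2^{-|s-j|}\max(\alpha_j,j^{-2})$ up to a power of two. For a regular sequence we write $e_s:=e_{s,l_s}$ and $\rho_s:=(\e_s2^s)^{-1/2}$. The {\it path of level $s$} is the path from $e_s$ to $e_{s+1}$ given by Proposition \ref{P1}.

The following theorem needs no monotonicity.

\begin{Theorem}\label{T4}
Suppose that $\alpha_s\ge0$, $\sum\alpha_s<\infty$, and for all large $s$
\be\label{KF}
\#\{k\le2^s:\ t_k>\alpha_s\}\le\alpha_s^22^s.
\ee
Then some realization of the WRPA($\cL^*,\tau$) with $x_0\in A_1(\cD(\cL^*))$ does not converge in norm.
\end{Theorem}
\begin{proof}
Take a regular sequence $\e_s\ge3B^2\alpha_{s+2}$. Call an index $k$ {\it exceptional at level $s$} if $k=1$ or $t_k>\alpha_{s+2}$. Choose $s_0$ so large that $2B^2\sum_{s\ge s_0}\e_s\le1/4$ and that, for $s\ge s_0$, at most $\e_s^22^s$ indices $k\le2^{s+2}$ are exceptional at level $s$.

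We move two points, starting from $x=z=e_{s_0}$. The point $x$ performs the algorithm, and $z$ runs along the paths of levels $s_0,s_0+1,\dots$. Let $s$ be the current level, $i$ the next letter of the path, and $k$ the index of the next step of the algorithm. We apply the first of the following rules that is applicable.

1) If $x\in L_i$, advance $z$. The algorithm makes no step.

2) If $\dist(x,L_i)\ge t_kr(x)$, project $x$ onto $L_i$ and advance $z$.

3) Project $x$ onto a remotest subspace and leave $z$ in place.

\noindent All steps satisfy (\ref{weak}). We prove by induction that $\|x-z\|\le1/2$ at all times and that at most $2^{s+1}$ steps are made at each level $s$. Suppose that this has held so far. Then $k\le2^{s+2}$.

We list the changes of $\|x-z\|^2$, including the next one. By (\ref{sh}) and (a), rules 1 and 2 increase it by at most $B\e_s$ in total at level $s$. By (\ref{sh}) and (b), rule 3 at exceptional indices increases it by at most $\e_s^22^sB^2\rho_s^2=B^2\e_s$ in total. Suppose that rule 3 is applied at an index that is not exceptional. Then $x$ lies in one of the subspaces but not in $L_i$, and (c) gives
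$$
\frac{\e_s\rho_s}B\le\dist(x,L_i)<t_kr(x)\le\frac{\e_s}{3B^2}\,r(x).
$$
So $r(x)>3B\rho_s$. By (\ref{dec}), this step decreases $\|x-z\|^2$ by at least $\rho_s^2$.

Thus the sum of all increases is at most $1/4$. It follows that $\|x-z\|\le1/2$ and that level $s$ contains at most $\rho_s^{-2}=\e_s2^s$ steps of the last kind. The number of steps at this level is at most $2^s(1+\e_s^2+\e_s)\le2^{s+1}$. This completes the induction.

Consequently every level is finished, and at its end $\|x-e_{s+1}\|\le1/2$. Since the $e_s$ are orthonormal, the algorithm makes infinitely many steps and does not converge in norm. Finally, $e_{s_0}\in L_1^\perp+L_2^\perp$, so a small positive multiple of this realization starts in $A_1(\cD(\cL^*))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Theorem \ref{T0} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Suppose that $\sum\sigma_s<\infty$. If $\tau$ is nonincreasing, then $\sum_jt_{2^j}<\infty$, and we take $\alpha_s:=\max(t_{2^{\lfloor s/2\rfloor}},2^{-s/4})$. If $\tau=\tau(\cN,t)$, we take
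$$
\alpha_s:=\big(2^{-s}\#(\cN\cap[1,2^s])\big)^{1/2}\le t^{-1}\sum_{j\le s}2^{(j-s)/2}\sigma_j.
$$
In both cases $\sum\alpha_s<\infty$ and (\ref{KF}) holds. So (iii) fails by Theorem \ref{T4}.
\end{proof}

The next lemma uses a property special to three subspaces.

\begin{Lemma}\label{L5}
Let $0<\beta\le1$ and $n:=\lceil\beta^{-2}\rceil$. Let $I$ be a window of length $2n$ such that $t_k>0$ on $I$ and $t_k\ge\beta$ for some $k$ in the second half of $I$. Then, for every realization of the WRPA with at most three subspaces, the energy of $I$ is at least $\varrho^2$, where $\varrho:=\min_{k\in I}r(x_{k-1})$.
\end{Lemma}
\begin{proof}
We may assume that $\varrho>0$. Then all steps in $I$ are nonzero, so consecutive subspaces differ. Suppose that three different subspaces are used at some steps $k-1,k,k+1\in I$. Then $\varrho\le r(x_k)\le\max(y_k,y_{k+1})$. Otherwise two subspaces alternate on $I$. Then $y_{k+1}\le y_k$ whenever $k-1,k+1\in I$, because $x_{k-1}$ lies in the subspace used at step $k+1$. Hence at least $n$ steps in $I$ are not less than $\beta\varrho$.
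\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The numbers $\kappa_k$ do not increase, and $\bP(t_k\ge\kappa_k)\ge\kappa_k^2$.

Let $\sum\kappa_k/k<\infty$. Then $\beta_s:=\max(\kappa_{2^{\lfloor s/2\rfloor}},2^{-s/4})$ is summable. The number of $k\le2^s$ with $t_k>\beta_s$ has mean and variance at most $2\beta_s^22^s$. By Chebyshev's inequality it exceeds $4\beta_s^22^s$ with probability at most $2^{-s/2}$. By the Borel--Cantelli lemma, Theorem \ref{T4} applies almost surely with $\alpha_s=2\beta_s$.

Let $\sum\kappa_k/k=\infty$. Put $\beta_s:=\kappa_{2^{s+1}}$ and $S:=\{s\ge1:\beta_s\ge s^{-2}\}$. Then $\sum_{s\in S}\beta_s=\infty$. For large $s\in S$ the interval $I_s:=(2^s,2^{s+1}]$ contains at least $\beta_s^22^s/8$ disjoint windows of length $2\lceil\beta_s^{-2}\rceil$. On $I_s$ we have $\bP(t_k\ge\beta_s)\ge\beta_s^2$. So these windows independently satisfy the assumption of Lemma \ref{L5} with probability at least $1-1/e$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely at least half of them do so for all large $s\in S$. On this event Lemma \ref{L2} applies, with the numbers $\beta_s/4$, to every realization with at most three subspaces.
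\end{proof}

\section{Dependence on the number of subspaces}
\label{K}

The proof of Theorem \ref{T3} rests on patterns of steps that $K$ subspaces can produce but fewer subspaces cannot dominate without wasting energy.

{\bf Hard profiles.} A {\it profile} is a sequence $w=(w_1,\dots,w_\ell)$ of nonnegative numbers with $|w|:=\sum w_k>0$. It is {\it $(K,G)$-hard} if every trajectory $x_0,\dots,x_\ell$ that satisfies, for some $\lambda>0$,
$$
y_k^2\ge\lambda w_k\quad(1\le k\le\ell),\qquad\sum_ky_k^2\le G\lambda|w|,
$$
uses at least $K$ different subspaces.

{\bf Loops.} Let $M_1,\dots,M_{K-1}$ be subspaces of a finite-dimensional Hilbert space $F$, and let $\xi\in F$. A {\it $K$-loop} is a sequence $\xi_0=\xi,\xi_1,\dots,\xi_\ell$ in which each step is a projection onto some $M_i$ (letter $i$) or a jump to $\xi$ (letter $K$). We require that all $K$ letters occur, that the last letter is $K$, and that the sequence is not constant. The profile of the loop is $w_k:=\|\xi_k-\xi_{k-1}\|^2$. By scaling we can always make $|w|=1$.

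Jumps can be replaced by projections, at the price of a slow decay.

\begin{Lemma}\label{L6}
Let a $K$-loop with profile $w$, $|w|=1$, be given. For every sufficiently large $T$ there are subspaces $\tilde M_1,\dots,\tilde M_K$ of $F\oplus\bR$, where $\tilde M_K$ is spanned by a unit vector $v$, with the following properties. The word of the loop takes $v$ to $(1-1/T)^{1/2}v$, with steps $y_k^2\ge w_k/(2T)$. We have $\dist(v,\tilde M_i)^2\le A/T$ for all $i$, where $A$ depends only on the loop. If $\xi\in M_{K-1}$, then $\tilde M_K\subset\tilde M_{K-1}$.
\end{Lemma}
\begin{proof}
Put $\tilde M_i:=M_i\oplus\bR$ for $i<K$, and let $\tilde M_K$ be spanned by $(\xi,h)$, where $h$ is a large number. For fixed $\xi'$, the projection of $(\xi',h)$ onto $\tilde M_K$ is $(1+O(h^{-2}))(\xi,h)$. So the trajectory of $(\xi,h)$ is $q_k(\xi_k,h)$ with $q_k=1+O(h^{-2})$. Its squared steps $w_k(h)$ tend to $w_k$ as $h\to\infty$, and $w_k(h)\ge|w(h)|w_k/2$ for large $h$. The quantity
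$$
1-q_\ell^2=\frac{|w(h)|}{\|\xi\|^2+h^2}
$$
is continuous in $h$ and asymptotic to $h^{-2}$. Choose a large $h$ that makes it equal to $1/T$, and let $v$ be the normalized vector $(\xi,h)$.
\end{proof}

\begin{Lemma}\label{L7}
For all $K\ge2$ and $G\ge1$ there is a $K$-loop with a $(K,G)$-hard profile. For $K\ge3$ it can be chosen with $\xi\in M_{K-1}$.
\end{Lemma}
\begin{proof}
For $K=2$ take $F=\bR$, $M_1=\{0\}$, $\xi=1$ and the word $12$. The profile $(1,1)$ is hard, because two consecutive nonzero steps use different subspaces.

To pass from $K$ to $K+1$, take a $K$-loop with a $(K,96G)$-hard profile $w$ of length $\ell$, $|w|=1$. One application of its word is called a {\it period}. Fix an integer $n>1536G\ell^2$ and a large integer $j_0$. For $j_0<j\le j_0+2n$ apply Lemma \ref{L6} with $T=4^j$, and let $v_j$ be the resulting unit vector. In the orthogonal sum of these spaces, let the new subspace $M_i$ be the sum of the subspaces $\tilde M_i$, $1\le i\le K$. The new base point is $\xi:=\sum_j2^{j/2}v_j\in M_K$.

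An {\it excursion of type $j$} starts at $\xi$, makes $4^j$ periods and jumps back to $\xi$. Its periods have total energy at most
$$
\sum_i2^i\min(1,4^{j-i})\le3\cdot2^j.
$$
The squared jump obeys the same bound, since $(1-q)^2\le1-q^2$ for $q\in[0,1]$. At the start of each period the $j$th component has squared norm at least $2^j/4$. So the squared steps of each period are at least $2^{-j}w_k/8$.

Put $Z:=2^{j_0+2n}$. {\it Stage $j$} consists of $Z2^{-j}$ excursions of type $j$, and hence contains $Z2^j$ periods. The new loop runs through the $2n$ stages in decreasing order of $j$. Its profile $w'$ satisfies $|w'|\le12nZ$. In each stage the lower bounds $2^{-j}w_k/8$ add up to $Z/8$.

Suppose that a trajectory uses at most $K$ subspaces, has $y_k^2\ge w'_k$ and has energy at most $12GnZ$. (By scaling, $\lambda=1$ is no restriction.) The lower bounds in the first $n$ stages add up to $nZ/8$. So some period in one of these stages, say stage $j$, has energy at most $96G\cdot2^{-j}/8$. By hardness of $w$, this period uses all subspaces of the trajectory. By (\ref{used}), its endpoint is within distance $d$ of all of them, where $d^2=12G\ell2^{-j}$. At most $4\ell Z2^j$ steps remain after it. By Corollary \ref{C1} their energy is at most $192G\ell^2Z$. But the last $n$ stages have energy at least $nZ/8$, which contradicts the choice of $n$. Thus $w'$ is $(K+1,G)$-hard.
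\end{proof}

\begin{Lemma}\label{L8}
Let $w$ be a $(K,G)$-hard profile of length $\ell$, $|w|=1$, and let $0<G\beta^2\ell^2\le1$. Suppose that on a window $I$ of length $\ell$ the numbers $t_k^2$ form the sequence $\beta^2\ell w$. Then, for every realization of the WRPA with at most $K$ subspaces, the energy $E$ of $I$ is at least $G\beta^2\ell\varrho^2$, where $\varrho:=\min_{k\in I}r(x_{k-1})$.
\end{Lemma}
\begin{proof}
Suppose not. Then $\varrho>0$, and hardness with $\lambda=\beta^2\ell\varrho^2$ shows that all subspaces are used in $I$. By (\ref{used}) we get $\varrho^2\le\ell E<G\beta^2\ell^2\varrho^2\le\varrho^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The non-strict inclusions are trivial. For two subspaces and positive $t_k$ the projections alternate as long as $x_k\ne0$. So $\{1/k\}\in\cT_2$ by von Neumann's theorem \cite{vN}, while $\{1/k\}\notin\cT_3$ by Theorem \ref{T1}.

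{\bf Step 1. Sequences that force convergence.} Let integers $K_n\ge3$ be given. For $n\ge1$ take from Lemma \ref{L7} a $K_n$-loop with a $(K_n,4^n)$-hard profile $w^n$ of length $\ell_n$, $|w^n|=1$. Let $A_n$ be its constant from Lemma \ref{L6}. For integers $\nu_n$ to be chosen, put $S_n:=[\nu_n,2\nu_n)$ and
$$
\beta_s:=2^{-n}/\nu_n,\qquad T_s:=\lfloor2^s/\ell_n\rfloor\qquad(s\in S_n).
$$
Let $\beta_s:=0$ outside $S:=\bigcup S_n$. Starting from $\nu_0:=1$, choose $\nu_n\ge\max(2\nu_{n-1},\ell_n^2)$ so large that, for all $s\in S_n$, Lemma \ref{L6} applies to the $n$th loop with $T=T_s\ge2$ and
\be\label{nu}
2^{2\nu_{n-1}+1}A_n/T_s\le1/4.
\ee
Then $\sum\beta_s=1$, while $\sum_n\sum_{s\in S_n}2^n\beta_s=\infty$. Also $2^n\beta_s\ell_n^2\le1$ on $S_n$.

We call $\tau$ {\it loaded} if there are $c\in(0,1]$, $C$, and pairwise disjoint windows with the following property. For all large $s\in S$, say $s\in S_n$, there are $T_s$ windows assigned to $s$. They lie in $[1,C2^s]$, and on each of them the numbers $t_k^2$ form the sequence $c\beta_s^2\ell_nw^n$.

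Let $\tau$ be loaded, and let a collection have at most $K_n$ subspaces for all large $n$. Let $I_s$ be the union of the windows assigned to $s$. By Lemma \ref{L8}, for large $s$ the energy of $I_s$ in any realization is at least
$$
c\,4^n\beta_s^2\,2^{s-1}\min_{k\in I_s}r(x_{k-1})^2.
$$
By Lemma \ref{L2}, the realization tends to zero.

{\bf Step 2. All finite collections.} Take $K_n=n+2$ and $c=1$. Place the windows assigned to $s$ in $[2^s,2^{s+1})$, and put $t_k=0$ outside the windows. By Step 1, $\tau\in\cT_K$ for every $K$. But $\sigma_s\le\beta_s$, so $\tau\notin\cT_\infty$ by Theorem \ref{T0}.

{\bf Step 3. A collection of $K+1$ subspaces.} Now fix $K\ge3$ and take $K_n=K$. It suffices to find a loaded sequence that is not in $\cT_{K+1}$. For each $s\in S_n$, $n\ge1$, apply Lemma \ref{L6} to the $n$th loop with $T=T_s$, and let $v_s$ be the resulting unit vector. Let $X$ be the orthogonal sum of these spaces, and let $X_i$ be the sum of their subspaces $\tilde M_i$. Then $X_K\subset X_{K-1}$. Also $\bigcap X_i=\{0\}$, because no $v_s$ is fixed by its word. With $\cL^*$ and $H$ from Section \ref{C}, consider in $H\oplus X$ the collection
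$$
H\oplus X_1,\ \dots,\ H\oplus X_{K-2},\qquad L_1\oplus X_{K-1},\qquad L_2\oplus X_K,\qquad L_3\oplus X,
$$
numbered by the letters $1,\dots,K+1$. We write its points as $(x,u)$. If $u\in X_K$, the last three letters project $x$ onto $L_1,L_2,L_3$ and do not change $u$.

Take a regular sequence $\e_s\ge\beta_s$, $s\ge s_0$. Start from $x=e_{s_0}$ and $u=\sum\beta_s^{1/2}v_s$. At each level $s\ge s_0$ do the following.

1) If $s\in S_n$, make $2T_s$ periods, that is, apply the word of the $n$th loop $2T_s$ times. Before each period make {\it corrections}: as long as $\dist(x,L_i)>3d_i$ for some $i$, project $x$ onto such an $L_i$. Here $d_1=d_2:=B2^{-s/2}$ and $d_3:=B\rho_s$.

2) Project $x$ successively onto $L_{i_1},\dots,L_{i_N}$, where $i_k$ are the letters of the path of level $s$.

Every period ends with the letter $K$. So $u\in X_K$ outside the periods, and $u$ changes only during the periods.

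We compare $x$ with a point $z$. In part 1 let $z$ be the point $z^*$ from Proposition \ref{P1}(d), and in part 2 let $z$ run along the path. Replacing $e_s$ by $z^*$ and back increases $\|x-z\|^2$ by $O(\e_s)$. By (\ref{sh}), the periods increase it by at most $2^{s+1}B^2\e_s^2\rho_s^2=2B^2\e_s$, and part 2 by at most $B\e_s$. Since $\dist(z^*,L_i)\le d_i$, each correction decreases it by at least $2^{-s}$, by (\ref{dec}). Choose $s_0$ so large that the sum of all increases is at most $1/4$. Then level $s$ contains at most $2^s$ corrections and ends before step $2^{s+3}$. At its end $\|x-e_{s+1}\|\le1/2$. So the trajectory does not tend to zero.

{\bf Step 4. The weakness sequence.} Let $s\in S_n$, $s\ge s_0$, and put $\bar\rho:=(\beta_s2^s)^{-1/2}\ge\rho_s$. By Corollary \ref{C1}, during a period of level $s$ the point $x$ moves by at most $3B(\ell_n2^{-s})^{1/2}\le3B\bar\rho$. So it stays within $6B\bar\rho$ of each $L_i$. The total energy of the trajectory of $u$ is at most $1$. Hence we can select $T_s$ periods of level $s$ in each of which $u$ has energy at most $1/T_s$. By (\ref{used}), during a selected period
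$$
\dist(u,X_i)^2\le\ell_n/T_s\le2\ell_n^22^{-s}\le\bar\rho^{\,2},\qquad 1\le i\le K.
$$
Thus, during a selected period,
\be\label{rup}
r(x,u)^2\le37B^2\bar\rho^{\,2}.
\ee

Consider the component of $u$ with index $s$. The periods of the first $n-1$ loops contain at most $2^{2\nu_{n-1}+1}$ steps. By Corollary \ref{C1} and (\ref{nu}), after them this component is a multiple of $v_s$ with squared norm at least $\beta_s/4$. At most $8T_s$ periods of the $n$th loop are made up to the end of level $s$. Each multiplies the squared norm by $1-1/T_s$, so it stays at least $4^{-9}\beta_s$. By Lemma \ref{L6}, the square of the $k$th step of a period of level $s$ is at least
\be\label{ylow}
4^{-9}\beta_s\frac{w_k^n}{2T_s}\ge4^{-10}\beta_s^2\ell_nw_k^n\,\bar\rho^{\,2}.
\ee

Put $c:=4^{-10}/(37B^2)$. Let the numbers $t_k^2$ form the sequence $c\beta_s^2\ell_nw^n$ on each selected period, and let $t_k:=0$ at all other steps. This $\tau$ is loaded, so $\tau\in\cT_K$. By (\ref{rup}) and (\ref{ylow}), our trajectory satisfies (\ref{weak}). Hence $\tau\notin\cT_{K+1}$.
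\end{proof}

\section{Discussion}
\label{D}

{\bf $A_1(\cD)$-convergence.} It was observed in \cite{ST} that restricting the starting point to $A_1(\cD)$ does not change the criterion for convergence over all dictionaries. For nonincreasing sequences and for $\tau(\cN,t)$, Theorem \ref{T1} shows that one may also fix the dictionary and take it to be a union of three spheres. For these two classes this solves Problem 1 of \cite{ST} for the WRPA with respect to $\cD(\cL^*)$.

{\bf The gap between $\cT_3$ and $\cT_\infty$.} Put $\alpha_s:=(2^{-s}\sum_{k\le2^s}t_k^2)^{1/4}$. Then (\ref{KF}) holds by Chebyshev's inequality, and $\alpha_s\le\sum_{j\le s}2^{(j-s)/4}\sigma_j^{1/2}$. Therefore, for an arbitrary weakness sequence,
$$
\sum_s\sigma_s=\infty\quad\Longrightarrow\quad\tau\in\cT_3\quad\Longrightarrow\quad\sum_s\sigma_s^{1/2}=\infty.
$$
Neither exponent can be improved. For the first one this follows from Theorem \ref{T1}. For the second, take independent $t_k$ equal to $1/\ln(k+2)$ with probability $1/\ln^2(k+2)$ and to $1/(k+2)$ otherwise. Then $\kappa_k=1/\ln(k+2)$, so $\tau\in\cT_3$ almost surely by Theorem \ref{T2}. On the other hand $\mathbb E\sigma_s^2=O(s^{-4})$, so almost surely $\sum\sigma_s^\gamma<\infty$ for every $\gamma>1/2$.

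{\bf Open problems.} We have not found a closed-form description of $\cT_K$, $K\ge3$, for arbitrary sequences. By Theorem \ref{T3}, such a description must depend on $K$. The sequences in Steps 2 and 4 of its proof have zero terms and are very irregular, and we do not claim that the divergent realization in Step 3 starts in the octahedron. It would be interesting to find the analog of Theorem \ref{T2} for $K\ge4$, and to know whether the criteria for such random sequences stabilize as $K$ grows.

\end{document}
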